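\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}

\newcommand{\A}{\bm A}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\tX}{\underline{\bm X}}
\newcommand{\tZ}{\underline{\bm Z}}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rk}{\mathsf{rank}_{\rm C}}

\title{A Dimension-Counting Proof of Recoverability\\ for Randomly Compressed CP Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a tensor with a short \emph{canonical polyadic decomposition} (CPD) from subgaussian linear measurements. A theorem stated by Ibrahim, Fu, and Li says that the number of measurements need only be proportional to the number of model parameters, up to a logarithm of the tensor order and of a condition number. Existing arguments for such results pass through a \emph{restricted isometry property} (R.I.P.), and so need a discretization of the tensor set and a concentration inequality. We give a one-page proof that needs neither. It follows a weighted sum of dimensions of linear spaces as the measurements arrive. A geometric series bounds the initial sum, and the rank--nullity theorem shows that each measurement shrinks its expectation by a fixed factor. The resulting guarantee has explicit constants, holds for all tensors of the given rank at once, and involves no condition number.
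\end{abstract}

\section{Introduction}
A compression system observes a signal $\x\in\R^J$ through
\begin{equation}
\y=\bm\Phi\x,
\end{equation}
where $\bm\Phi\in\R^{M\times J}$ and $M\ll J$. The signal is determined by $\y$ if it comes from a model class in which no two members differ by a null vector of $\bm\Phi$. For sparse vectors \cite{FR} and low-rank matrices \cite{RFP}, a random $\bm\Phi$ achieves this with $M$ not much larger than the number of free parameters.

Ibrahim, Fu, and Li \cite[Theorem~1]{IFL} stated such a guarantee for tensors of low \emph{canonical polyadic} (CP) rank under subgaussian sensing. Two things make this case delicate. First, large rank-one terms can nearly cancel, so a tensor of unit norm may have huge latent factors. This obstructs the usual covering argument. Second, subgaussian entries may be discrete, so a theorem about almost every $\bm\Phi$ does not apply.

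In this work, we prove their theorem by an argument that is insensitive to both issues. We reveal the rows of $\bm\Phi$ one by one and keep the set of differences of low-rank tensors that no row has detected yet. The size of this set is measured by the dimensions of the spans of its Kronecker powers, and this size decays geometrically in expectation. The only tools are rank--nullity, a geometric series, and the Cauchy--Schwarz and Markov inequalities.

\section{Problem Statement and Background}
\subsection{Tensor Preliminaries}
A tensor $\tX\in\R^{I_1\times\cdots\times I_N}$ satisfies $\rk(\tX)\le F$ if
\begin{equation}\label{eq:cpd}
\tX(i_1,\ldots,i_N)=\sum_{f=1}^F\prod_{n=1}^N\A_{(n)}(i_n,f)
\end{equation}
for some latent factors $\A_{(n)}\in\R^{I_n\times F}$. The condition number used in \cite{IFL} is
\[
\kappa(\tX)=\frac{\prod_{n=1}^N\sigma_{\max}(\A_{(n)})}{\sigma_{\min}\big(\odot_{n=1}^N\A_{(n)}\big)},
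\]
where $\odot$ is the Khatri--Rao product. The numerator is the spectral norm of the Kronecker product $\otimes_{n}\A_{(n)}$, which contains $\odot_{n}\A_{(n)}$ as a column submatrix. Hence $\kappa(\tX)\ge1$, and the proof uses nothing else about $\kappa$. Throughout, logarithms are natural and
\[
J=\prod_{n=1}^N I_n,\qquad d=2\sum_{n=1}^N I_nF .
\]

\subsection{The Compressed Tensor Recovery Problem}
We observe $\y=\bm\Phi\,{\rm vec}(\tX_\natural)$, where $\rk(\tX_\natural)\le F$, and estimate $\tX_\natural$ by the criterion
\begin{equation}\label{eq:criterion}
\boxed{\ \underset{\tX}{\rm minimize}\ \ \|\y-\bm\Phi\,{\rm vec}(\tX)\|_2^2\qquad{\rm subject~to}\ \ \rk(\tX)\le F.\ }
\end{equation}
We say that \eqref{eq:criterion} \emph{recovers} $\tX_\natural$ if $\tX_\natural$ is its only optimal solution. The entries of $\bm\Phi$ are i.i.d.\ copies of a zero-mean $\sqrt{\alpha/M}$-subgaussian variable $\xi$, normalized as follows:
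\begin{equation}\label{eq:subg}
\E\,\xi=0,\qquad \E\,\xi^2\ge\frac1M,\qquad \E\,e^{s\xi}\le e^{\alpha s^2/(2M)}\quad\text{for all }s\in\R .
\end{equation}
The customary normalization is $\E\,\xi^2=1/M$. It is implicit in \cite{IFL}, which takes its notion of a subgaussian map, isotropy included, from \cite{Dirksen}. Some such condition is necessary, since otherwise $\bm\Phi=\bm 0$ would be allowed.

\subsection{Related Work}
\subsubsection{R.I.P.\ for CP Tensors}
The argument in \cite{IFL} follows the treatment of other tensor formats in \cite{RSS}. It builds a net for the unit-norm low-rank tensors with $\kappa\le\tau$ and applies a chaining theorem from \cite{Dirksen} to obtain the R.I.P.\ on that set. Recovery, however, concerns \emph{differences} of feasible tensors, and these need not satisfy $\kappa\le\tau$. For example, take $\bm u=\bm e_1$ and $\bm v=\bm e_1+\epsilon\bm e_2$. The outer products $\bm u\circ\bm u\circ\bm u$ and $\bm v\circ\bm v\circ\bm v$ both have $\kappa=1$. Their difference has an essentially unique two-term CPD \cite{Kruskal}, and its $\kappa$ diverges as $\epsilon\to0$. The proof in the January 2020 version of \cite{IFL} does not treat such differences. The proof below includes them.

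Zhang and Kileel obtained the R.I.P.\ without any conditioning assumption. Their first proof \cite{ZK1} derives covering numbers from the Petrovskii--Oleinik--Milnor--Thom theorem. Their second \cite{ZK2} is the closest work to ours. It combines norming sets, whose size is controlled through Hilbert functions \cite{AP}, with B\'ezout's theorem and Bernstein's inequality. For fixed $\alpha$ and failure probability $\eta$, it asks for $M$ of order $d\log(dN)+\log(\eta^{-1})$ \cite[Example~2.9]{ZK2}, which has a $\log d$ that the bound of \cite{IFL} does not. The R.I.P.\ is a stronger conclusion than recoverability, and we do not prove it here.

\subsubsection{Algebraic Methods}
For generic sensing matrices, dimension theory gives sharp recovery thresholds \cite{Bousse,BGMV}, but the exceptional set may have positive probability under a discrete law. Discrete random tests for polynomial families go back to Heintz and Schnorr \cite{HS}, whose method rests on B\'ezout's inequality; see also \cite{PS}. R\'onyai, Babai, and Ganapathy \cite{RBG} showed that counting monomials can replace algebraic geometry when bounding the number of zero-patterns of polynomials. Their count, fed into the double-sampling argument of \cite{HW}, offers another route to bounds of the kind studied here.

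We borrow the idea of counting monomials from \cite{RBG}, but need no zero-patterns, second sample, or tail bound. Inequality \eqref{eq:ranknull} below is a dual form of the classical Castelnuovo inequality used in the Horace method \cite{Hirschowitz}, and \eqref{eq:cs} is the standard second-moment bound of Paley--Zygmund type. What we add is the use of one value of the Hilbert series as a potential that contracts under each random measurement.

\section{Main Result}
\subsection{Recoverability under a Null Space Condition}
Let $\bm\phi_1^\top,\ldots,\bm\phi_M^\top$ be the rows of $\bm\Phi$. Define
\[
\cS_0=\{{\rm vec}(\tX)\mid \rk(\tX)\le 2F,\ \tX\ne\bm0\},\qquad
\cS_m=\{\x\in\cS_{m-1}\mid\bm\phi_m^\top\x=0\}.
\]
Thus $\cS_m$ consists of the elements of $\cS_0$ that the first $m$ measurements miss. We start with the usual reduction (cf.\ \cite{RFP,IFL}).

\begin{Lemma}\label{lem:null}
If $\cS_M=\emptyset$, then \eqref{eq:criterion} recovers every $\tX_\natural$ with $\rk(\tX_\natural)\le F$.
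\end{Lemma}
{\it Proof}: The tensor $\tX_\natural$ is feasible and has cost zero. A second optimal solution $\tZ$ would also have cost zero. Since $\rk(\tZ-\tX_\natural)\le2F$, this would put ${\rm vec}(\tZ-\tX_\natural)$ in $\cS_M$. \hfill$\square$

\medskip
The second assertion of the following theorem is \cite[Theorem~1]{IFL}, with the constant $C=48$.

\begin{Theorem}\label{thm:main}
Let $\bm\Phi\in\R^{M\times J}$ have i.i.d.\ entries satisfying \eqref{eq:subg}. Outside an event of probability at most
\begin{equation}\label{eq:fail}
(2N)^d\,e^{-M/(24\alpha^2)},
\end{equation}
criterion \eqref{eq:criterion} recovers every $\tX_\natural$ with $\rk(\tX_\natural)\le F$. In particular, such a tensor with $\kappa(\tX_\natural)\le\tau$ is recovered with probability at least $1-\eta$ whenever
\begin{equation}\label{eq:M}
M>48\,\alpha^2\max\left\{\Big(1+2\sum_{n=1}^NI_nF\Big)\log\big(3(N+1)\tau\big),\ \log(\eta^{-1})\right\}.
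\end{equation}
\end{Theorem}

\subsection{Proof of Theorem 1}
Write $\x^{\otimes k}\in\R^{J^k}$ for the $k$th Kronecker power of $\x$, with $\x^{\otimes0}=1$.

\begin{Def}
For $\cS\subseteq\R^J$ and $k\ge0$, let
\[
V_k(\cS)={\rm span}\{\x^{\otimes k}\mid\x\in\cS\},\qquad h_k(\cS)=\dim V_k(\cS),\qquad H(\cS)=\sum_{k\ge0}2^{-k}h_k(\cS).
\]
\end{Def}
The number $H(\cS)$ is the Hilbert series of $\cS$ evaluated at $1/2$, although no theory of Hilbert series is needed. For orientation, an $r$-dimensional subspace has $H=2^r$, which is halved by a proper hyperplane section. Every nonempty set has $H\ge h_0=1$.

We use two propositions, proved in Appendices~\ref{app:start} and~\ref{app:step}. The first bounds the starting value of $H$.

\begin{Prop}\label{prop:start}
$H(\cS_0)\le(2N)^d$.
\end{Prop}
In particular, all $H(\cS_m)$ are finite, as $\cS_m\subseteq\cS_0$. The second says that, on average, $H$ shrinks just as it does for a subspace.\footnote{All quantities are measurable. The set $\cS_0$ is a continuous image of an open set of latent factors, so it is $\sigma$-compact. For $r\ge1$, the event $h_k(\cS_m)\ge r$ is the projection of the set of $(\bm\Phi,\x_1,\ldots,\x_r)\in\R^{M\times J}\times\cS_0^r$ obeying a closed condition (orthogonality to $m$ rows) and an open one (linear independence of the $\x_i^{\otimes k}$). It is therefore $\sigma$-compact too.}

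\begin{Prop}\label{prop:step}
Suppose that the rows of $\bm\Phi$ are independent and that $\Pr(\bm\phi_m^\top\x\ne0)\ge q$ for every $m$ and every fixed $\x\ne\bm0$. Then
\[
\E\,H(\cS_m)\le(1-q/2)\,\E\,H(\cS_{m-1}),\qquad m=1,\ldots,M.
\]
\end{Prop}
Markov's inequality and the two propositions give
\begin{equation}\label{eq:general}
\Pr(\cS_M\ne\emptyset)\le\E\,H(\cS_M)\le(2N)^d(1-q/2)^M\le(2N)^de^{-qM/2}.
\end{equation}

It remains to find $q$. Fix $\x\neq\bm0$ and put $Y=\sqrt M\,\bm\phi_m^\top\x/\|\x\|_2$. By \eqref{eq:subg} and independence of the entries, $\E Y^2\ge1$ and $\E e^{sY}\le e^{\alpha s^2/2}$ for all $s$. Applying $u^4\le24\cosh u$ to $u=2Y/\sqrt\alpha$ gives $\E Y^4\le\frac32e^2\alpha^2\le12\alpha^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
1\le(\E Y^2)^2\le\E Y^4\cdot\Pr(Y\ne0)\le12\alpha^2\Pr(Y\ne0).
\end{equation}
So $q=1/(12\alpha^2)$ is admissible, and \eqref{eq:fail} follows from \eqref{eq:general} and Lemma~\ref{lem:null}. Finally, $\tau\ge\kappa(\tX_\natural)\ge1$, so \eqref{eq:M} implies $M/(24\alpha^2)\ge d\log(2N)+\log(\eta^{-1})$. This makes \eqref{eq:fail} at most $\eta$. \hfill$\square$

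\section{Numerical Illustration}
The bound \eqref{eq:general} can be evaluated directly for a given design. Suppose that the entries of $\bm\Phi$ are independent and uniform on $\{\pm1/\sqrt M\}$. Given $\x\ne\bm0$, pick $j$ with $x_j\ne0$ and fix all entries of $\bm\phi_m$ except the $j$th. At most one of the two remaining choices gives $\bm\phi_m^\top\x=0$, so we may take $q=1/2$. Hence
\[
M\ge4d\log(2N)+4\log(\eta^{-1})
\]
measurements suffice. For $100\times100\times100$ tensors and $F=5$, we have $d=3000$. Then $21{,}600$ measurements, about $2.2\%$ of the number of entries, recover all such tensors with probability at least $1-10^{-6}$.

\section{Conclusion}
We proved the recoverability theorem of \cite{IFL} by following a single weighted sum of dimensions through the measurement process. The proof shows that the conditioning of the latent factors is irrelevant to this guarantee for noiseless data, though it may still matter to a numerical solver. It also shows how little is asked of the sensing matrix: the rows must be independent, and each must detect any fixed nonzero vector with probability bounded away from zero.

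\appendix
\section{Proof of Proposition 1}\label{app:start}
Use \eqref{eq:cpd} with $2F$ terms, and list the entries of the latent factors in a vector $\bm\theta\in\R^d$. Every element of $\cS_0$ then has the form $\bm p(\bm\theta)$, where the coordinates of $\bm p$ are homogeneous polynomials of degree $N$. Expanding in monomials gives
\[
\bm p(\bm\theta)^{\otimes k}=\sum_{|\beta|=Nk}\theta_1^{\beta_1}\cdots\theta_d^{\beta_d}\,\bm c_\beta ,
\]
where $\beta\in\mathbb Z_{\ge0}^d$, $|\beta|=\beta_1+\cdots+\beta_d$, and the vectors $\bm c_\beta$ do not depend on $\bm\theta$. Their span contains $V_k(\cS_0)$, so $h_k(\cS_0)\le\#\{\beta:|\beta|=Nk\}$.

Let $t=1-\frac1{2N}$. Bernoulli's inequality gives $t^N\ge\frac12$, so $2^{-k}\le t^{Nk}$. Therefore
\[
H(\cS_0)\le\sum_{k\ge0}\ \sum_{|\beta|=Nk}t^{|\beta|}\le\sum_{\beta\in\mathbb Z_{\ge0}^d}t^{|\beta|}=(1-t)^{-d}=(2N)^d. \tag*{$\square$}
\]

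\section{Proof of Proposition 2}\label{app:step}
Fix $\bm\phi_1,\ldots,\bm\phi_{m-1}$, and hence $\cS_{m-1}$. Write $\E_m$ for the expectation over the independent row $\bm\phi_m$. Let $k\ge0$ and $r=h_k(\cS_{m-1})$. Before drawing $\bm\phi_m$, choose $\x_1,\ldots,\x_r\in\cS_{m-1}$ such that $\x_1^{\otimes k},\ldots,\x_r^{\otimes k}$ are linearly independent.

Consider the linear map $\bm\phi_m^\top\otimes\bm I_{J^k}$, restricted to $V_{k+1}(\cS_{m-1})$. It acts by
\[
\x^{\otimes(k+1)}\longmapsto(\bm\phi_m^\top\x)\,\x^{\otimes k}.
\]
Its kernel contains $V_{k+1}(\cS_m)$, and its range contains every $\x_i^{\otimes k}$ with $\bm\phi_m^\top\x_i\ne0$. By rank--nullity,
\begin{equation}\label{eq:ranknull}
h_{k+1}(\cS_m)\le h_{k+1}(\cS_{m-1})-\#\{i:\bm\phi_m^\top\x_i\ne0\}.
\end{equation}
Each of the $r$ indices is counted with probability at least $q$, so
\[
\E_m\,h_{k+1}(\cS_m)\le h_{k+1}(\cS_{m-1})-q\,h_k(\cS_{m-1}).
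\]
Multiply by $2^{-(k+1)}$, sum over $k\ge0$, and add the trivial bound $\E_m\,h_0(\cS_m)\le h_0(\cS_{m-1})$. The result is
\[
\E_m\,H(\cS_m)\le H(\cS_{m-1})-\frac q2\,H(\cS_{m-1}).
\]
Averaging over the first $m-1$ rows completes the proof. \hfill$\square$

\end{document}
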